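# An Approximate Max-Flow Min-Cut Theorem for Distributing Analytic Computations Over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ agents holds a real vector and needs the value of a known real-analytic function of all the data. We characterize the link loads that suffice on any fixed connected undirected network, for almost every input and up to a factor of order $\log^6 n$. Loads are measured in bits per binary digit of accuracy, in the limit of high accuracy. Local computation and delay are not counted. Every scheme, even a randomized one, must send across each cut at least the rank of an explicit mixed Hessian. Conversely, any link budgets that pass these cut tests are achieved deterministically after multiplication by $C\log^6 n$, with $C$ absolute, and after multiplication by 2 on trees. We also prove that, near almost every input, the problem is solved by a contraction that averages local operators whose dimension is at most eight times the mean cut rank. No convexity, symmetry, or additive structure is assumed.**

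***Index Terms*—Communication complexity, distributed algorithms, fixed-point iterations, multicommodity flow.**

## I. Introduction

In sensor and edge networks, the links are often a scarcer resource than the processors. It is therefore useful to have one method that distributes many different computations, and to know how much communication that method wastes.

Ohlson Timoudas, Zhang, Magnússon, and Fischione [1] gave such a method for linearly convergent iterations

$$z(t+1)=F\Big(z(t),\frac1n\sum_{i=1}^nD_i(z(t))\Big),\tag{1}$$

where only agent $i$ knows $D_i$. They argue that the averaging form loses little generality, because local operators can be stacked in a product space. They also look ahead to a communication layer designed independently of the base algorithm.

Stacking, however, makes the messages grow with $n$, and consensus loads every link whether or not the problem requires it. This raises two questions. Which link loads does a given problem need on a given network? And does a problem that is cheap on all networks necessarily have the form (1) with short messages? We answer both for analytic problems, at almost every input and in the limit of high accuracy. The first answer is accurate up to a polylogarithmic factor and the second up to a constant.

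### A. Related Work

The frameworks in [1]–[3] start from a centralized algorithm whose aggregation step is given. Van Scoy and Lessard [4] proved a converse for linear time-invariant algorithms for consensus optimization. Here no aggregation structure is given, and the competitors are arbitrary protocols.

Abelson [5] bounded the number of real messages in smooth two-party protocols from below by the rank of a mixed Hessian. Bordered versions appear in mechanism design [6]. Such bounds can be far from tight for exact computation [7]. Our lower bound adapts them to bits, using the discrepancy method and an estimate of Hörmander [8]. Our main contributions are the converses for many agents.

Communication costs have been studied for particular tasks, including convex minimization [9], certain Boolean functions on graphs [10], and all-reduce [11]. For general discrete functions, cut bounds can be exponentially far from the randomized complexity even with three parties [12]. For routing alone, cut conditions can miss the truth by a factor of order $\log n$ [13].

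We borrow several tools:

- Räcke's cluster trees [14], [15];
- quantization on shrinking grids [9], [16];
- bit-burst splitting, residue arithmetic, and evaluation–interpolation [17];
- the dyadic schedule of on-line multiplication [18];
- Flanders' maximal-rank argument [19].

Our tree equations are a nonlinear analog of minimal state-space realizations of matrices [20].

### B. Summary of Our Contributions

In the regime just described, we prove the following.

- One inequality per cut is necessary, and these inequalities are sufficient up to a factor $C\log^6 n$ on all links simultaneously. The factor does not depend on the problem, its dimensions, or the budgets. On trees it is 2.
- Locally, every problem has an averaging form whose dimension is at most eight times its mean cut rank.
- On every connected network, the resulting averaging scheme loads each link at most 16 times as much as any scheme must load the busiest link of a randomly ordered path, on average. On expanders, our general scheme can be exponentially cheaper than transmitting the averaged vectors.

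### C. Structure of This Article

Section II defines the model and Section III describes the algorithm. Section IV states the theorems, Section V applies them, and Section VI proves them.

### D. Notation

Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. A prime denotes a Jacobian. The letter $C$ denotes absolute constants, which may change between occurrences. Constants in $O(\cdot)$ may depend on the problem, the network, and the neighborhood under discussion, but never on the accuracy. For vector-valued functions, $dp\wedge dq=\sum_k dp_k\wedge dq_k$.

## II. Problem Formulation

The agents $1,\dots,n$ are the vertices of an undirected graph $\mathcal G$. Agent $i$ holds $a_i\in\mathbb R^{N_i}$, and the input $a=(a_1,\dots,a_n)$ lies in an open set $U$. Agent $i$ must approximate $g_i(a)\in\mathbb R^{d_i}$. All agents know $\mathcal G$ and $g=(g_1,\dots,g_n)$. In (1), for instance, $a_i$ parametrizes $D_i$ and every $g_i$ is the fixed point.

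A *protocol* sends bits over the links for finitely many rounds. An agent's messages and output are arbitrary measurable functions of its input, the bits it has received, and a shared random string. Silence carries no information: the random string and the earlier bits on a link determine when, and in which direction, the link is used next.

A *scheme* is a sequence of protocols $(\Pi_j)_{j\ge1}$. A *budget* is a vector $c=(c_e)$ of nonnegative numbers indexed by the links.

*Definition 1:* A scheme *meets $c$ at $a$* if, for every $\eta>0$, the probability of the following event does not tend to zero as $j\to\infty$. On input $a$, all outputs of $\Pi_j$ have error at most $2^{-j}$, and each link $e$ carries at most $(c_e+\eta)j$ bits in its two directions together.

This weak requirement strengthens our lower bound. The schemes we construct are deterministic and satisfy the event for all large $j$.

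*Problem 1:* Determine which budgets can be met, and how well iterations of the form (1) compare with them.

To state the answer, give agent $i$ an auxiliary variable $\mu_i\in\mathbb R^{d_i}$, and set

$$x_i=(a_i,\mu_i),\qquad G(x)=\sum_i\mu_i\cdot g_i(a),\qquad H=\nabla^2G.$$

For a set $S$ of agents, let $H_{S,S^c}$ be the block of $H$ with rows $x_S$ and columns $x_{S^c}$. The *cut rank* and the *mean cut rank* are

$$r_S(a)=\max_\mu\operatorname{rank}H_{S,S^c}(a,\mu),\qquad \bar r(a)=2^{-n}\sum_S r_S(a).$$

Write $c(S)$ for the total budget of the links between $S$ and $S^c$. The *cut condition* at $a$ is

$$c(S)\ge r_S(a)\quad\text{for every }S.\tag{2}$$

### A. Assumptions

*Assumption 1:* The map $g$ is $C^\infty$ on $U$.

*Assumption 2:* The graph $\mathcal G$ is fixed and connected, and $n\ge2$.

Our constructions apply where certain ranks do not jump. For $\lambda\in\mathbb R^n$, let $\Omega_\lambda$ be the skew-symmetric matrix with blocks $(\lambda_i-\lambda_l)H_{il}$. Let $q(a)$ be its largest rank over all $(\mu,\lambda)$. Define $q_i(a)$ in the same way after deleting block column $i$.

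*Definition 2:* An input is *regular* if $q$, all $q_i$, and all $r_S$ are constant near it.

*Remark 1:* These functions are bounded, integer valued, and lower semicontinuous. On any open set, each is constant near a point where it is largest. Hence the regular inputs form an open dense set.

If $g$ is analytic, a minor that witnesses the largest rank on a component of $U$ vanishes only on a null set. In that case almost every input is regular.

## III. Proposed Distributed Solution

The agents first exchange $o(j)$ bits to locate the input in a small neighborhood. They then use three layers.

**Equations on a tree.** Let $T$ be a tree whose vertices include the agents. Its other vertices are virtual and have no data. For an edge $uv$, let $S_{uv}$ be the set of agents on the side of $u$. Lemma 1 constructs messages $m_{uv}$ of dimension $r_{S_{uv}}$ such that

$$m_{uv}=f_{uv}\big(a_u,(m_{wu})_{w\sim u}\big),\qquad g_i(a)=h_i\big(a_i,(m_{wi})_{w\sim i}\big).\tag{3}$$

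We abbreviate the first system as $m=f(m)$, call its solution $m^*$, and put $E(m)=f(m)-m$. The map $f$ is a contraction. If $\mathcal G$ is a tree, we simply iterate it.

**Workers.** For general $\mathcal G$, we take $T$ to be a cluster tree whose leaves are the agents. A virtual vertex may then receive more information than any single agent can. We therefore divide each vertex into $M$ *workers*, numbered $0,\dots,M-1$, where $M$ is the power of two with $n\le M<2n$. Agents host the workers, and a leaf hosts all of its own.

A bounded number is *spread* over the workers of a vertex if all of them know its integer part and worker $k\bmod M$ holds its $k$th binary digit after the point. Lemma 3 lets the workers evaluate a smooth function of spread numbers without gathering them.

**A schedule.** Evaluating $E$ to full precision after every correction would be too expensive. Algorithm 1 instead updates the residual on a dyadic schedule. Each vertex handles only the coordinates on its own edges.

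> **Algorithm 1: Shared residual refinement**
>
> **Input:** A block length $s$ divisible by $M^2$. Put $\varepsilon=2^{-s}$ and $m^t=\sum_{k<t}\varepsilon^k\delta^k$.
>
> **Initialization:** The workers numbered 0 iterate (3) along $T$ to obtain $\delta^0=m^*+O(\varepsilon)$, rounded to multiples of $\varepsilon$. At each vertex, $\delta^0$ is passed from worker to worker.
>
> **For** $t=1,\dots,M-1$, let $b=b(t)$ be the largest power of two dividing $t$.
>
> **Step 1.** Form and spread $d^t=\sum_{k=t-b}^{t-1}\varepsilon^{k-t+b}\delta^k$.
>
> **Step 2.** Jointly evaluate, with $2bs$ digits, the vector $E(d^t)$ if $t=b$, and the vector $R^{t-b}+E'(d^{2b})d^t$ otherwise. Multiply the result by $\varepsilon^{-b}$ and call it $R^t$.
>
> **Step 3.** The workers numbered $t$ collect $R^t$ to $s$ digits. They solve $\delta=f'(\delta^0)\delta+R^t$ to accuracy $O(\varepsilon)$ by iterating along $T$. Rounding to multiples of $\varepsilon$ gives $\delta^t$.
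>
> **Output:** Agent $i$ evaluates $h_i$ at $m^M$.

## IV. Main Theoretical Results

Assumptions 1 and 2 hold throughout.

***Theorem 1 (Necessity):*** Fix any scheme. For almost every $a\in U$, every budget that the scheme meets at $a$ satisfies (2).

***Theorem 2 (Sufficiency):*** There is an absolute constant $C$ with the following property. For every budget $c$ with positive entries, some deterministic scheme meets $C(\log n)^6c$ at every regular input at which (2) holds. If $\mathcal G$ is a tree, the factor $C(\log n)^6$ can be replaced by 2.

For analytic $g$, Remark 1 shows that both theorems apply at almost every input.

We now turn to (1). An *averaging form of dimension $k$ at $a^0$* consists of smooth maps $z(a)\in\mathbb R^k$, $\psi_i\in\mathbb R^k$, and $h_i$ such that, near $a^0$,

$$\sum_i\psi_i(a_i,z(a))=0,\qquad g_i(a)=h_i(a_i,z(a)),\tag{4}$$

and such that $J=\sum_i\partial_z\psi_i(a_i^0,z^0)$ is invertible, where $z^0=z(a^0)$.

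A smooth contraction (1) gives such a form, with the iterate and the average as unknowns. Conversely, given (4), define

$$D_i(a_i,z)=z^0-nJ^{-1}\big[\psi_i(a_i,z)-\psi_i(a_i^0,z^0)-\partial_z\psi_i(a_i^0,z^0)(z-z^0)\big].\tag{5}$$

The average of these maps is $z-J^{-1}\sum_i\psi_i(a_i,z)$, and each $\partial_zD_i$ vanishes at $(a_i^0,z^0)$. Precomposing with the projection onto a small ball around $z^0$ makes their global Lipschitz constants as small as we like. For $a$ near $a^0$, they then satisfy Assumptions 1–3 of [1] with $F(z,y)=y$ and fixed point $z(a)$.

***Theorem 3 (Completeness of averaging):*** At every regular input $a^0$, there is an averaging form of dimension at most $8\bar r(a^0)$.

***Corollary 1:***

1. Every averaging form at an input $a$ has dimension at least $\frac12\max_Sr_S(a)$. Thus Theorem 3 is optimal within a factor 16.
2. On every connected network, a deterministic scheme that iterates the average of (5) meets the uniform budget $16\bar r(a)$ at every regular $a$.
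3. Choose any scheme for each of the $n!$ orderings of the agents on a path. For almost every $a$, any budgets they meet at $a$ have largest entry at least $\bar r(a)$, on average over the orderings.

*Remark 2:* These results are asymptotic, and the terms of order $o(j)$ can be very large. Theorem 2 bounds loads, not running time. We do not know whether its logarithmic factors are necessary.

## V. Applications to Distributed Optimization and Learning

### A. Least Squares

Let $a_i=(Q_i,b_i)$ with $Q_i$ a positive definite $d\times d$ matrix. Suppose every agent wants $(\sum_lQ_l)^{-1}\sum_lb_l$. For a nonempty proper set $S$, the matrix $H_{S,S^c}$ has the form

$$\begin{pmatrix}*&(\partial_{a_S}g_{S^c})^{\mathsf T}\\ \partial_{a_{S^c}}g_S&0\end{pmatrix}.$$

Both off-diagonal blocks have rank $d$, so $r_S\ge2d$. The choice $\psi_i=Q_iz-b_i$ is an averaging form of dimension $d$, so $r_S=2d$ by Corollary 1. The proof of that corollary shows that this form meets the budget $2d$. Preconditioned gradient averaging is therefore exactly optimal on every link of every tree.

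### B. Arbitrary Couplings on Well-Connected Networks

Suppose every agent has a scalar input and a scalar output. Then $x_i\in\mathbb R^2$, so $r_S\le2\min(|S|,|S^c|)$ for every $g$. If $\mathcal G$ has edge expansion $\phi$, the uniform budget $2/\phi$ satisfies (2). Hence every analytic problem of this kind can be solved, at almost every input, with

$$C\phi^{-1}\log^6n$$

bits per link and per digit. On a bounded-degree expander, gathering the inputs at one agent would need a budget of order $n$.

### C. Kernel Sums

Let every agent want $\sum_{i<l}e^{-(a_i-a_l)^2}$. Pair each agent on the smaller side of a cut with a different agent on the other side. Give partners equal inputs, and move all other inputs far apart. The corresponding submatrix of the mixed Hessian tends to $2I$. By analyticity, $r_S\ge\min(|S|,|S^c|)$ almost everywhere.

Every averaging form of this problem therefore has dimension at least $\frac12\lfloor n/2\rfloor$. On an expander, Algorithm 1 needs only a polylogarithmic budget.

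## VI. Proof of the Main Theorems

We use four key lemmas, proved in the last subsection.

***Lemma 1 (Tree equations):*** Let $a^0$ be regular, let $T$ be as in Section III, and let $\rho>0$. Near $a^0$, there are smooth messages $m^*(a)$, of dimensions $r_{S_{uv}}(a^0)$, and smooth maps $f,h$ satisfying (3). Moreover, $\|\partial_mf\|\le\rho/2$ near $(a^0,m^*(a^0))$.

***Lemma 2 (Quantized iteration):*** Let $\rho=2^{-p}$ for an integer $p\ge1$. Suppose $f$ is $\rho/2$-Lipschitz on the ball of radius $2\tau$ about $y^0$ and has a fixed point $y^*$ within $\tau$ of $y^0$. Let $y^{t+1}$ be $f(y^t)$ rounded to the grid through $y^0$ of spacing $\tau\rho^{t+1}$. Then $\|y^t-y^*\|\le\tau\rho^t$, and each coordinate of $y^{t+1}-y^t$ is an integer multiple of that spacing which can be encoded in $p+2$ bits.

***Lemma 3 (Shared evaluation):*** Let $M\ge2$ be a power of two. Let $\Psi$ be smooth near a compact box and known to $M$ workers, with $N$ input and output coordinates in total. Let $\ell$ be a sufficiently large multiple of $M^2$. Given a point $y$ of the box, spread with $\ell$ digits, the workers can obtain $\Psi(y)+O(2^{-\ell})$, spread with $\ell$ digits. Each worker sends and receives at most

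$$CN\frac{\ell}{M}\log M+O(1)$$

bits, on a schedule independent of $y$.

***Lemma 4 (Patching):*** Let $c(a)$ be a locally constant budget on an open set $\mathcal O\subset U$. Suppose that, for each $a^0\in\mathcal O$ and $\eta>0$, there are a neighborhood of $a^0$ and a threshold $j_0$ with the following property. For $j\ge j_0$, a deterministic protocol has error at most $2^{-j}$ throughout the neighborhood and uses at most $(c_e(a^0)+\eta)j$ bits on each link $e$. Then a single deterministic scheme meets $c(a)$ at every $a\in\mathcal O$.

We also use the differential forms

$$\xi_i=\nabla_{x_i}G,\qquad\theta_i=\xi_i\cdot dx_i,\qquad\omega_i=d\theta_i.$$

They satisfy $\sum_i\theta_i=dG$ and $\sum_i\omega_i=0$. Direct expansion shows that $\omega_\lambda=\sum_i\lambda_i\omega_i$ is given by $\omega_\lambda(v,w)=w^{\mathsf T}\Omega_\lambda v$. In particular, $\omega_S=\sum_{i\in S}\omega_i$ has rank $2\operatorname{rank}H_{S,S^c}$.

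At a regular $a^0$, all minors in Definition 2 are polynomials in $(\mu,\lambda)$. A generic choice $(\mu^0,\lambda)$ thus attains all the maxima at once. By regularity and lower semicontinuity, the corresponding ranks are constant near $x^0=(a^0,\mu^0)$. We always make this choice and shrink neighborhoods as needed.

Finally, recall Darboux's theorem [21]: a closed two-form of constant rank $2r$ is locally $d\beta\wedge d\alpha$, where $(\alpha,\beta)$ is a submersion to $\mathbb R^r\times\mathbb R^r$.

### A. Proof of Theorem 1

Fix a set $S$, an integer $r\ge1$, a rational $\gamma\in(0,r)$, and a point $x^0$ where $\operatorname{rank}H_{S,S^c}\ge r$. Write $x=(u,v)$ with $u=x_S$ and $v=x_{S^c}$.

Hörmander's estimate [8] concerns an operator on $L^2(\mathbb R^r)$ with kernel $\chi e^{\mathrm i\tau\varphi}$, where $\varphi$ is smooth and real and $\chi$ is smooth with compact support. If the mixed Hessian of $\varphi$ is nonsingular on that support, the operator has norm $O(|\tau|^{-r/2})$, locally uniformly in smooth parameters.

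Apply this to a nonsingular $r\times r$ minor, and integrate out the other variables using Cauchy–Schwarz. For a cutoff $\chi\ge0$ that equals one near $x^0$ and is supported in a small box, we obtain

$$\Big|\iint\chi e^{\mathrm i\tau G}f_1(u)f_2(v)\,du\,dv\Big|=O\big(|\tau|^{-r/2}\|f_1\|_{L^2}\|f_2\|_{L^2}\big).\tag{6}$$

Call a run of $\Pi_j$ *good* if it has error at most $2^{-j}$ and sends at most $\gamma j$ bits across the cut. Fix the random string. The transcripts across the cut of length at most $\gamma j$ define at most $2^{\gamma j+1}$ disjoint rectangles $A_k\times B_k$ in the box.

On each rectangle, the $\mu$-weighted sum of the outputs has the form $\alpha_k(u)+\beta_k(v)$. On good runs, $|G-\alpha_k-\beta_k|\le1/\tau_j$, where $\tau_j$ is a fixed positive multiple of $2^j$.

The function $\int_{-1}^1(1-|t|)e^{\mathrm ity}\,dt$ is nonnegative, and it is at least $1/2$ for $|y|\le1$. Therefore

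$$\int\chi\mathbf 1_{\rm good}\le2\int_{-1}^1\sum_k\Big|\iint_{A_k\times B_k}\chi e^{\mathrm it\tau_j(G-\alpha_k-\beta_k)}\Big|\,dt.$$

The sum is $O(1)$. By (6) and Cauchy–Schwarz over the rectangles, it is also $O(2^{\gamma j/2}|t\tau_j|^{-r/2})$. Since $\min(1,y)\le y^{1/r}$ and $|t|^{-1/2}$ is integrable,

$$\int\chi\mathbf 1_{\rm good}=O\big(2^{-(1-\gamma/r)j/2}\big).$$

Average over the random string and sum over $j$. For almost every $a$ near $a^0$, the probabilities of a good run are summable, so they tend to zero.

Countably many such neighborhoods cover $\{a:r_S(a)\ge r\}$, and there are countably many triples $(S,r,\gamma)$. Outside the union of the exceptional sets, no budget with $c(S)<r_S(a)$ is met. ∎

### B. Proof of Theorem 2

By Lemma 4, it suffices to work near a regular $a^0$ that satisfies (2). An error $O(2^{-j})$ is enough, since we can increase $j$ by a constant.

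If $\mathcal G$ is a tree, apply Lemmas 1 and 2 with $T=\mathcal G$. The link $e=uv$ carries $2r_{S_{uv}}(1+2/p)j+O(1)$ bits. Here $r_{S_{uv}}\le c_e$ and $p$ is arbitrary, which proves the claim for trees.

For general graphs, we use the following result.

*Cluster tree theorem [14], [15]:* For every connected graph with positive capacities $c$, there is a rooted tree $T$ of height at most $C\log n$ whose leaves are the vertices of the graph, with the following property. Identify each tree vertex with the set of leaves below it, called its cluster. Suppose demands between pairs of graph vertices are such that the total demand separated by each cluster $B$ is at most $c(B)$. Then they can be routed fractionally with load at most $C(\log n)^3c_e$ on every link $e$.

Apply Lemma 1 to this tree with $\rho=1/2$, and run Algorithm 1 with $s=j/M+O(1)$. Its iterations along $T$ use Lemma 2.

**Step 1. Accuracy.** We prove by induction that

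$$m^t=m^*+O(\varepsilon^t),\qquad R^t=\varepsilon^{-t}E(m^t)+O(\varepsilon^{b(t)}).\tag{7}$$

The number of stages does not depend on $s$, so the constants may grow from stage to stage. The first estimate holds for $t=1$ by the initialization.

Assume the first estimate up to $t$ and the second below $t$. If $t=b$, then $d^t=m^t$, and Lemma 3 gives the second estimate at $t$.

Otherwise, $t-b$ is a positive multiple of $2b$. Thus $R^{t-b}$ has error $O(\varepsilon^{2b})$, and the segment from $m^{t-b}$ to $m^t$ lies within $O(\varepsilon^{2b})$ of $m^{2b}=d^{2b}$. Since $m^t-m^{t-b}=\varepsilon^{t-b}d^t$ with $d^t=O(1)$,

$$\varepsilon^{-(t-b)}E(m^t)=R^{t-b}+E'(d^{2b})d^t+O(\varepsilon^{2b}).$$

Lemma 3 again gives the second estimate at $t$.

In particular, $R^t$ and $\delta^t$ are bounded. Step 3 of the algorithm ensures $R^t+E'(\delta^0)\delta^t=O(\varepsilon)$. The segment from $m^t$ to $m^{t+1}$ lies within $O(\varepsilon)$ of $\delta^0$, so

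$$E(m^{t+1})=E(m^t)+\varepsilon^tE'(\delta^0)\delta^t+O(\varepsilon^{t+1})=O(\varepsilon^{t+1}).$$

As $f$ is a contraction, this gives the first estimate at $t+1$. For large $s$, all these points stay in the domain of Lemma 1. The final error is $O(\varepsilon^M)=O(2^{-j})$.

**Step 2. Traffic of a worker.** For a virtual vertex $A$, let $\Sigma_A$ be the sum of $r_B$ over its children $B$. Splitting the rows of $H_{A,A^c}$ among the children shows that $r_A\le\Sigma_A$. So $A$ handles at most $4\Sigma_A$ message coordinates.

Per coordinate, and up to an additive $O(1)$, a worker has the following costs.

- Passing on $\delta^0$ costs $2s$ bits.
- It iterates along $T$ in exactly one stage, which costs $Cs$ bits.
- Forming $d^t$ needs only bounded carries, because each $\delta^k$ is a bounded multiple of $\varepsilon$. Worker $k$ then deals out $s$ digits. This happens for at most $\log M$ values of $t$. Every worker receives $b(t)s/M$ digits at stage $t$.
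- The evaluation at stage $t$ costs $Cb(t)(s/M)\log M$ bits, by Lemma 3. Rescaling moves the binary point by a multiple of $M$, and announcing the new, bounded integer part costs $O(1)$ bits.
- Collecting the residuals costs $Cs$ bits over all stages.

Since $\sum_{t<M}b(t)=\frac M2\log M$, each worker of $A$ sends and receives at most

$$C\,\Sigma_A\frac jM\log^2n+O(1)\tag{8}$$

bits. Workers of different vertices communicate only in the iterations along $T$. The total of this traffic between a vertex $B$ and its parent is at most $Cr_Bj+O(1)$.

**Step 3. Placement of the workers.** Define a probability distribution $\pi_A$ on each cluster $A$. It is a point mass at a leaf, and otherwise

$$\pi_A=\sum_{B\text{ child of }A}\frac{r_B}{\Sigma_A}\pi_B.$$

If $\Sigma_A=0$, choose it arbitrarily. For every proper descendant $B$ of $A$,

$$\Sigma_A\pi_A(B)\le r_B.\tag{9}$$

Indeed, let $A_1$ be the child of $A$ on the way to $B$. The left side equals $r_{A_1}\pi_{A_1}(B)$. This is $r_B$ if $A_1=B$. Otherwise it is at most $\Sigma_{A_1}\pi_{A_1}(B)$, and induction applies.

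Let agent $i$ host at most $\lfloor2M\pi_A(i)\rfloor$ workers of $A$. There is room for all of them, since these numbers sum to at least $2M-n\ge M$.

**Step 4. Routing.** Fix a cluster $B$, and consider a message with exactly one end hosted in $B$. The worker at that end cannot belong to a proper descendant of $B$, since both ends would then be hosted in $B$. So either the message passes between the vertex $B$ and its parent, or that worker belongs to a proper ancestor $A$ of $B$.

At most $2M\pi_A(B)$ workers of $A$ are hosted in $B$. By (8) and (9), their total traffic is at most $Cr_Bj\log^2n+O(1)$. There are at most $C\log n$ ancestors, and $r_B\le c(B)$. Hence the traffic separated by $B$ is at most

$$C\,c(B)\,j\log^3n+O(1).$$

All message lengths can be fixed in advance, uniformly near $a^0$. The cluster tree theorem routes this traffic with at most $Cc_ej\log^6n+O(1)$ bits on each link $e$. There are finitely many simple paths, so rounding the path flows up to integers adds $O(1)$. ∎

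### C. Proof of Theorem 3

Write $q=q(a^0)$ and $\bar r=\bar r(a^0)$. If $q=0$, each $\xi_i$ depends only on $x_i$, and we take $k=0$. Assume $q>0$.

**Step 1. The bound $q\le4\bar r$.** At $x^0$, some $q\times q$ minor of $\Omega_\lambda$ is a nonzero polynomial in $\lambda$ of degree at most $q$. At the indicator vector of $S$, the matrix has rank at most $2r_S$. The minor therefore vanishes there to order at least $q-2r_S$.

By the Schwartz–Zippel lemma with multiplicities [22], the vanishing orders of a nonzero polynomial of degree at most $q$ on $\{0,1\}^n$ sum to at most $q2^{n-1}$. Thus $q-2\bar r\le q/2$.

**Step 2. Local potentials.** By Darboux's theorem, $K=\ker\omega_\lambda$ equals $\ker d\zeta$ for a submersion $\zeta$ to $\mathbb R^q$.

We claim that every $\omega_i$ vanishes on $K\times K$. In a basis beginning with a basis of $K$, write

$$\omega_\lambda+t\omega_i=\begin{pmatrix}tX_{11}&tX_{12}\\tX_{21}&Z+tX_{22}\end{pmatrix},$$

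where $Z$ is invertible of size $q$. This matrix has rank at most $q$, by maximality. So its Schur complement $tX_{11}+O(t^2)$ vanishes for small $t$, and $X_{11}=0$.

Thus $\theta_i$ is closed on each fiber of $\zeta$. The Poincaré lemma with parameters gives smooth functions $\phi_i$ and $p_i$ with

$$d\phi_i=\xi_i\cdot dx_i+p_i\cdot d\zeta.\tag{10}$$

Taking $\phi_n=G-\sum_{i<n}\phi_i$ ensures that $\sum_ip_i=0$.

Differentiating (10) gives $\omega_\lambda=d\zeta\wedge d(\sum_i\lambda_ip_i)$. Inserting a vector of $K$ shows that $\sum_i\lambda_ip_i$ is constant on the fibers. Hence

$$\sum_ip_i=0,\qquad\sum_i\lambda_ip_i=P(\zeta)\tag{11}$$

for a smooth map $P$. Since $\omega_\lambda=d\zeta\wedge dP$ has rank $q$, the matrix $P'-P'^{\mathsf T}$ is invertible.

**Step 3. Additive equations.** The map $x\mapsto(x_i,\zeta(x))$ has constant rank $\dim x_i+q_i$. Its local image is the zero set of a submersion $\gamma_i(x_i,\zeta)\in\mathbb R^{k_i}$, possibly with $k_i=0$. The rows of $\gamma_i'$ form a basis of the linear relations among $dx_i$ and $d\zeta$.

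No nonzero relation involves $d\zeta$ alone, so $\partial_{x_i}\gamma_i$ has full row rank. Its rows, viewed as covectors in the variables $x_i$, lie in the span of $d\zeta$. Rows for different $i$ involve disjoint variables. Therefore $\sum_ik_i\le q$.

By (10) and the constant rank theorem, $\phi_i=\tilde\phi_i(x_i,\zeta)$ for a smooth $\tilde\phi_i$. The vector $(\xi_i,p_i)-\nabla\tilde\phi_i$ is then a relation. So it equals $\gamma_i'^{\mathsf T}\nu_i(x)$ for a smooth $\nu_i$. Put

$$z=(\zeta,\nu_1,\dots,\nu_n)\in\mathbb R^k,\qquad L_i(x_i,z)=\tilde\phi_i(x_i,\zeta)+\nu_i\cdot\gamma_i(x_i,\zeta).$$

Then $k\le2q\le8\bar r$. At $z=z(x)$, we have $\nabla_{x_i}L_i=\xi_i$ and $\nabla_zL_i=(p_i,0)$. By (11), $z(x)$ satisfies the $2k$ equations

$$\sum_i\nabla_zL_i=0,\qquad\sum_i\Big[\lambda_i\nabla_zL_i-\tfrac1n(P(\zeta),0)\Big]=0.\tag{12}$$

**Step 4. Nondegeneracy.** At the base point, the $z$-Jacobians of the two systems are

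$$J_1=\sum_i\nabla_z^2L_i,\qquad J_2=\sum_i\lambda_i\nabla_z^2L_i-\operatorname{diag}(P',0).$$

Let $Y_i=\partial_{x_i}\nabla_zL_i$. Differentiating (12) in any direction $v$ gives

$$J_1z'v+\sum_iY_iv_i=0,\qquad J_2z'v+\sum_i\lambda_iY_iv_i=0.$$

Suppose $J_1w=J_2w=0$. Since $J_1$ is symmetric, the first identity gives $w^{\mathsf T}Y_i=0$ for every $i$. The second then gives $w^{\mathsf T}J_2z'=0$. Also $w^{\mathsf T}J_2^{\mathsf T}=0$, so

$$0=w^{\mathsf T}(J_2^{\mathsf T}-J_2)z'=w_\zeta^{\mathsf T}(P'-P'^{\mathsf T})\zeta'.$$

As $\zeta'$ is surjective, $w_\zeta=0$. Now $0=w^{\mathsf T}Y_i=w_{\nu_i}^{\mathsf T}\partial_{x_i}\gamma_i$ forces $w_{\nu_i}=0$ for every $i$. Thus $w=0$.

Consequently, some $k$ of the equations (12) have an invertible Jacobian. Keep these and fix $\mu=\mu^0$. Their summands are the required $\psi_i$. Finally, $g_i=\nabla_{\mu_i}G$ is part of $\xi_i=\nabla_{x_i}L_i(x_i,z)$, which defines $h_i$. ∎

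### D. Proof of Corollary 1

Given an averaging form of dimension $k$, apply Lemma 2 to the map

$$(y_i)_i\mapsto\Big(D_i\big(a_i,\tfrac1n\textstyle\sum_ly_l\big)\Big)_i,$$

with $D_i$ as in (5). In each step, add the integer increments toward the root of a spanning tree and send their total back. This costs at most $2k(p+3+\log n)$ bits per link and gains $p$ digits.

The integer $p$ is arbitrary, and (5) can be centered at any nearby input. By Lemma 4, the uniform budget $2k$ is met throughout a neighborhood.

For item 1, take a path that has $S$ as an initial segment. Theorem 1 gives $r_S\le2k$ almost everywhere in the neighborhood. Lower semicontinuity extends this to all of it.

Item 2 follows from the same protocol, Theorem 3, and Lemma 4.

For item 3, take a uniformly random ordering and an independent length with distribution $\mathrm{Bin}(n,1/2)$. The initial segment of that length is a uniformly random set $S$. By Theorem 1, the largest budget entry is at least $r_S(a)$. Now take expectations. ∎

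### E. Proofs of Lemmas 1–4

*Proof of Lemma 1:* Fix an edge $uv$, and put $S=S_{uv}$ and $r=r_S(a^0)$. Factor $H_{S,S^c}(x^0)=X^{\mathsf T}Y$, where $X$ and $Y$ each have $r$ independent rows. At $x^0$ we then have $\omega_S=(Y\,dx_{S^c})\wedge(X\,dx_S)$.

Darboux's theorem gives functions $m_{uv},m_{vu}$ with values in $\mathbb R^r$ such that

$$\omega_{S_{uv}}=dm_{vu}\wedge dm_{uv}\tag{13}$$

near $x^0$. After a constant linear symplectic change of these functions,

$$dm_{uv}=X\,dx_S,\qquad dm_{vu}=Y\,dx_{S^c}\qquad\text{at }x^0.\tag{14}$$

Since $\omega_{S^c}=-\omega_S$, identity (13) holds for both orientations of the edge.

At a vertex $u$, we have $\omega_u+\sum_{v\sim u}\omega_{S_{vu}}=0$, where terms in $x_u$ are omitted if $u$ is virtual. By (13), the one-form

$$\xi_u\cdot dx_u+\sum_{v\sim u}m_{uv}\cdot dm_{vu}$$

is closed. So it equals $d\phi_u$ for some function $\phi_u$.

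By (14), the blocks of the map $(x_u,(m_{vu})_v)$ have surjective differentials that involve disjoint variables. This map is therefore a submersion. Since $d\phi_u$ vanishes on its fibers, $\phi_u$ is a smooth function of it. Comparing coefficients gives

$$m_{uv}=\frac{\partial\phi_u}{\partial m_{vu}},\qquad\xi_u=\frac{\partial\phi_u}{\partial x_u}.$$

Fixing $\mu=\mu^0$ yields (3), because $g_i$ is part of $\xi_i$.

By (14), a first-order variation of $x_{S_{vu}}$ at $x^0$ changes $m_{vu}$ arbitrarily. It leaves $x_u$, $m_{uv}$, and the other incoming messages unchanged. Hence $\partial f_{uv}/\partial m_{vu}=0$ at the base point.

Let $n_{uv}$ count the tree vertices on the side of $u$, and multiply $m_{uv}$ by $\sigma^{n_{uv}}$ with $0<\sigma<1$. For a neighbor $w\ne v$ of $u$, we have $n_{wu}<n_{uv}$. Every remaining block of the Jacobian is thus multiplied by at most $\sigma$. Choose $\sigma$ small and use continuity. ∎

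*Proof of Lemma 2:* Inductively, the error after a step is at most $(\rho/2)\tau\rho^t+\tau\rho^{t+1}/2=\tau\rho^{t+1}$. In particular, the iterates stay in the ball. The grids are nested, so each coordinate of an increment is a whole number of grid steps, at most $2^p+1$ in absolute value. There are $2^{p+1}+3\le2^{p+2}$ possibilities. ∎

*Proof of Lemma 3:* Put $w=\ell/M$ and $\beta=2^w$. A *word* is a digit in base $\beta$. With $Cw$ bits per worker and coordinate, the workers can pass between the spread layout and one in which each holds one word.

**(a) Fixed linear maps.** Suppose each worker holds at most four words and needs at most four entries of the product of a fixed integer matrix with the vector of all these words. Cut each word into $M$ slices of $w/M$ bits, and send slice $k$ of every word to worker $k$. That worker multiplies by the matrix and sends each resulting entry, of $w/M+O(1)$ bits, to the worker who needs it. The recipients add the slices with the appropriate shifts. The cost is $Cw+O(1)$ bits per worker.

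**(b) Reduction to a short integer.** Let $\hat y$ be $y$ truncated after its first word. Pass $\hat y$ from worker to worker. For $0\le k<\log M$, let $X^k$ be the integer vector formed by words $2^k+1,\dots,2^{k+1}$ of $y$. Then

$$y=\hat y+\sum_kv^k,\qquad v^k=\beta^{-2^{k+1}}X^k,\qquad\|v^k\|<\beta^{-2^k}.$$

Fix an output coordinate of $\Psi$. Its Taylor polynomial of degree $M-1$ at $\hat y$ has error $O(\beta^{-M})$. Expand this polynomial in the coordinates of the $v^k$, giving each coordinate of $v^k$ weight $2^k$.

A monomial of total weight $W$ has size at most $\beta^{-W}$. It equals $\beta^{-2W}$ times a monomial in the $X^k$. Discard the monomials with $W\ge M$, and round the remaining coefficients to multiples of $\beta^{-M}$. The number of monomials does not depend on $\ell$. So the output coordinate equals

$$\beta^{-3M}Y+O(\beta^{-M}),$$

where $Y$ is the value at $(X^k)_k$ of an integer polynomial known to every worker. In particular, $|Y|=O(\beta^{3M})$.

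**(c) Residues.** Assign the moduli $\beta-t$, for $t=1,\dots,4M$, four to each worker. An integer with words $X_0,X_1,\dots$ is congruent to $\sum_iX_it^i$ modulo $\beta-t$. These sums are fixed linear maps of the words.

Apply (a) to each of the $\log M$ blocks of each input coordinate. The worker in charge of $t$ can then compute $Y_t=Y\bmod(\beta-t)$ on its own, for every output coordinate.

**(d) Reconstruction.** Put $\Delta=(4M-1)!$. Let $Q$ be the polynomial of degree below $4M$ with $Q(t)=\Delta Y_t$ for all $t$. By Lagrange's formula, its coefficients are fixed integer combinations of the $Y_t$. Hence (a) distributes them, four per worker.

We have $Q(\beta)\equiv Q(t)\equiv\Delta Y$ modulo each $\beta-t$. The congruence $Q(\beta)\equiv\Delta Y$ therefore holds modulo their least common multiple $\Lambda$. The pairwise greatest common divisors of the moduli are below $4M$, so $\Lambda$ is of order $\beta^{4M}$.

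Also $Q(\beta)=O(\beta^{4M})$, and $|\Delta Y|<\Lambda/2$ for large $\ell$. Thus $\Delta Y=Q(\beta)-\kappa\Lambda$, where $\kappa=O(1)$ is the unique integer that puts the difference in $(-\Lambda/2,\Lambda/2)$.

Propagating carries, subtracting a public number, testing a sign, and dividing by $\Delta$ each take one pass through the words, with $O(1)$ bits sent between consecutive workers. So the workers find $\kappa$, and then the words of $Y$, with $O(1)$ further bits. Finally, they spread the first $\ell$ digits of $\beta^{-3M}Y$.

Each worker spends at most $Cw\log M+O(1)$ bits per input coordinate and $Cw+O(1)$ bits per output coordinate. ∎

*Proof of Lemma 4:* For each $\eta\in\{1,\frac12,\frac13,\dots\}$, cover $\mathcal O$ by countably many of the given neighborhoods, taken open and small enough that $c$ is constant on each. List all of them in one sequence.

In $\Pi_j$, the agents first flood their inputs, truncated to $\lceil\sqrt j\rceil$ digits, over every link. This costs $o(j)$ bits and tells everyone a small cube containing $a$.

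Call one of the first $j$ neighborhoods *eligible* if it contains this cube and its threshold is at most $j$. The agents use the first eligible neighborhood with the smallest $\eta$, and output zero if there is none. For fixed $a\in\mathcal O$, each listed neighborhood containing $a$ is eligible for all large $j$. Hence the selected $\eta$ tends to zero. ∎

## VII. Conclusion

For analytic problems at almost every input, the cut ranks determine the link loads needed per digit of accuracy on every fixed connected network, up to a factor $C\log^6n$. They also determine, within a factor 16, the smallest dimension in which the problem can be written locally as an averaging iteration.

We have not determined the smallest possible factor in Theorem 2. The behavior at nonregular inputs, bounds on delay, and bounds at moderate accuracy are also not covered.
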